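# The Computational Price of Learning Ising Models from Aggregate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the couplings of an Ising model when individual samples are never seen. Each observation summarizes a population of $N$ samples by one possibly noisy count per spin. With individual samples, models of any bounded $\ell_1$-width $\gamma$ can be learned in polynomial time. With aggregates, we show that a number of observations independent of $N$ is still statistically sufficient. However, unless NP = RP, a learner that is polynomial in the dimension, $N$ and the inverse accuracy exists if and only if $\gamma\le 1$. Above this threshold we determine, up to constants, the power of $N$ in the number of observations that an efficient learner needs. The same argument determines the order of moments needed to learn an Ising model efficiently. At constant accuracy it is $\Theta(\gamma)$, so a recent upper bound is optimal.

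## 1 Introduction

Many data sets describe groups rather than their members. A census reports district totals for each attribute, and a bulk assay reports the total activity of each gene in a tissue. The dependencies of interest, however, hold within one person or one cell. Collective graphical models (Sheldon and Dietterich, 2011) formalize this situation.

We take the individual model to be an Ising model on an unknown graph, and we observe only the total of each spin in each of $K$ populations of size $N$. Can the couplings be recovered from these totals? Can this be done efficiently? How must $K$ grow with $N$?

Two lines of work lead to these questions. The first concerns aggregate data. Inference in collective graphical models is NP-hard (Sheldon et al., 2013), and learning has mostly relied on expectation maximization. Bernstein and Sheldon (2016) obtained guarantees for Markov chains. Their idea is that the covariance of two different counts is $N$ times an individual covariance, and that independent noise does not bias it. A recent preprint (arXiv:2612.47709) studies information loss and finite-sample recovery of causal graphs from batched tables. We know of no earlier characterization of the computational cost of aggregation for Ising models.

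The second line concerns the statistics that efficient learners need. Given individual samples, Ising models of bounded degree or width are learnable in polynomial time (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Given only the means of the sufficient statistics, parameter estimation in graphical models is intractable (Bresler et al., 2014; Montanari, 2015). Jayakumar et al. (2026) asked what lies between these extremes, and showed that moments of order $O(\gamma)$ suffice at width $\gamma$. The earlier hardness proofs cannot supply higher moments to the learner. To our knowledge it was open whether the order must grow with $\gamma$ at all.

We connect the two lines through the idea of Bernstein and Sheldon. Their identity extends to cumulants of every order, and it has a converse: a limited number of aggregates reveals essentially nothing beyond low-order moments. The cost of aggregation is therefore governed by the order of moments that an efficient learner needs.

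Our main contribution is to determine both quantities. For accuracy $\varepsilon$, put

$$
L=\log\frac1\varepsilon,\qquad R=\gamma+\frac{L}{\log(e+L/\gamma)} .
$$

Without a time limit, $K$ need not depend on $N$. For $\gamma\le1$ the same holds in polynomial time. For $\gamma>1$, efficient learning is possible with $N^{O(R)}$ aggregates, or with moments of order $O(R)$. Unless NP = RP, it requires $N^{\Omega(R)-1}$ aggregates, or moments of order $\Omega(R)$. The constants are uniform when $\gamma$ is bounded away from 1. The upper bounds adapt known estimators, and the lower bounds are the main new work.

Section 2 states the problem, and Section 3 relates aggregates to moments. Section 4 constructs the hard models, and Section 5 proves the theorems.

## 2 Model and Problem Statement

An individual is a vector $x\in\{\pm1\}^n$ with law

$$
p_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big).
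$$

We assume that the *width* $\max_i\big(|\theta_i|+\sum_{j\ne i}|\theta_{ij}|\big)$ is at most $\gamma$. Flipping one spin then changes $p_\theta$ by a factor of at most $e^{2\gamma}$. Given all other spins, $x_i$ has variance at least $e^{-2\gamma}$ and takes each value with probability at least $e^{-2\gamma}/2$.

An *aggregate* is the sum $s$ of $N$ independent individuals. We observe a vector $y$ whose coordinates are independent given $s$ and satisfy

$$
\mathbb E[y_i\mid s]=s_i,\qquad \mathrm{Var}(y_i\mid s)\le c_0N .
$$

After a known affine rescaling, this covers exact counts, binomial and Poisson detection, and additive Gaussian or Laplace noise.

A *learner* receives $N$ and $K$ independent observations. For every model of width at most $\gamma$, it must achieve $\max_{i<j}|\hat\theta_{ij}-\theta_{ij}|\le\varepsilon$ with probability at least $2/3$. It is *efficient* if it runs in time polynomial in $n$, $N$ and $K$.

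**The aggregation exponent.** Let $b^*(\gamma,\varepsilon)$ be the infimum of all $b\ge0$ for which some efficient learner uses $K\le \mathrm{poly}(n)\,N^b$ observations. The degrees of the polynomials may depend on $\gamma$ and $\varepsilon$.

**Conventions.** We treat $\gamma$, $c_0$ and $\varepsilon\in(0,1)$ as fixed rationals. Unless stated otherwise, constants below may depend on them and on the order of the moments. We write $x_S=\prod_{i\in S}x_i$ and call $\mathbb E x_S$ a moment of order $|S|$. Distances between laws are in total variation.

## 3 Method of Moments

**Cumulants.** For a set $S$ of distinct coordinates, define

$$
\mathrm{cum}_S(x)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E x_B ,
$$

where $\mathcal P$ ranges over partitions of $S$. Conversely, $\mathbb E x_S=\sum_{\mathcal P}\prod_{B\in\mathcal P}\mathrm{cum}_B(x)$. For $|S|=2$, the next identity is the one used by Bernstein and Sheldon.

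**Proposition 1.** *We have $\mathrm{cum}_S(y)=N\,\mathrm{cum}_S(x)$. With probability $0.9$, all moments of $x$ of order at most $k$ can be estimated efficiently to within $\eta<1$ from*

1. *$O(\eta^{-2}\log n)$ observations if $k=2$;*
2. *$O(N^{2k-2}\eta^{-2}\log n)$ observations for any fixed $k$.*

*Proof.* Conditional independence gives $\mathbb E y_B=\mathbb E s_B$ for every set $B$. Hence $\mathrm{cum}_S(y)=\mathrm{cum}_S(s)$, and cumulants add over independent summands.

For part 2, the variable $y_B/N^{|B|}$ has second moment at most $(1+c_0)^k$ when $|B|\le k$. Medians of means estimate all their expectations to within $\delta$ from $O(\delta^{-2}\log n)$ observations. Since $\mathrm{cum}_B(x)=N^{|B|-1}\mathrm{cum}_B(y/N)$, it suffices to take $\delta$ to be a small constant times $\eta/N^{k-1}$.

For part 1, take two independent observations $y,y'$ and let $D=s-s'$. For $i\ne j$, the variable $(y_i-y_i')(y_j-y_j')/(2N)$ has mean $\mathrm{Cov}(x_i,x_j)$. Its second moment is at most

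$$
\frac{\mathbb E[(D_i^2+2c_0N)(D_j^2+2c_0N)]}{4N^2}=O(1),
$$

because $\mathbb E D_i^4=O(N^2)$. Apply medians of means to these variables and to $y_i/N$. ∎

### 3.1 A Converse

Call a law $\mu$ on $\{\pm1\}^n$ *$\delta$-flippable* if $\sum_x\min\{\mu(x),\mu(x^{\oplus i})\}\ge\delta$ for every $i$. Here $x^{\oplus i}$ is $x$ with spin $i$ reversed. A model of width $\gamma$ is $e^{-2\gamma}$-flippable.

**Proposition 2.** *Let $\mu$ and $\mu'$ be $\delta$-flippable, and suppose their marginals on any $r$ or fewer spins are within $\eta$. Then the laws of their aggregates are within*

$$
C_{r,\delta}\,n^{r+1}\big(N\eta+N^{-(r-1)/2}\big).
$$

The proof is in Appendix A.1. It is a Lindeberg replacement argument, in the spirit of moment matching for sums of discrete vectors (Daskalakis et al., 2015).

### 3.2 From Moments to Couplings

We use two convex objectives. With $\theta^*$ the true parameter, the expected negative log-likelihood is

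$$
F(\theta)=\log Z(\theta)-\sum_{i<j}\theta_{ij}\mathbb E_{\theta^*}x_ix_j-\sum_i\theta_i\mathbb E_{\theta^*}x_i .
$$

The interaction screening objective at spin $i$ (Vuffray et al., 2016) is

$$
G_i(w)=\mathbb E_{\theta^*}e^{-\langle w,X\rangle},\qquad X=x_i\cdot\big(1,(x_j)_{j\ne i}\big).
$$

Replacing its exponential by a polynomial follows Jayakumar et al. (2026).

> **Algorithm 1: Couplings from aggregates**
>
> 1. Estimate the moments of order at most $k$ by Proposition 1.
> 2. Run projected gradient descent, using the estimated moments, in one of two ways.
>    - *Likelihood version ($k=2$).* Minimize $F$ over models of width at most $\gamma$.
>    - *Screening version ($k=d+1$).* For each $i$, minimize $G_i$ over $\|w\|_1\le\gamma$. In the gradient, keep only the Taylor terms of the exponential of degree less than $d$.
> 3. Return the average iterate.

We use the following bound of Zinkevich (2003). On a convex set of Euclidean diameter at most $D$, projected descent along any vectors $g_1,\dots,g_T$ of Euclidean norm at most $\Gamma$, with step $D/(\Gamma\sqrt T)$, satisfies

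$$
\frac1T\sum_t\langle g_t,w_t-w^*\rangle\le \frac{D\Gamma}{\sqrt T}
$$

for every feasible $w^*$. Suppose the $\ell_1$-diameter is also at most $D$, and each $g_t$ is within $\eta$ of the true gradient in every coordinate. By convexity, after $T\ge(\Gamma/\eta)^2$ steps,

$$
\text{the average iterate is within } 2D\eta \text{ of the minimum value.}\tag{1}
$$

In both versions, projection is a convex quadratic program of polynomial size.

## 4 Hiding a Coupling

Fix $\gamma>1$ and $\varepsilon\le1/100$. Put $\beta=(1+\gamma)/2$, and let $z_*$ be the positive root of $z=\tanh(\beta z)$. This root increases with $\gamma$ and exceeds $0.8$ for $\gamma\ge2$.

**Proposition 3.** *Fix an integer $r$ with $1\le r\le z_*R/2200$. For every CNF formula $\varphi$ of length $\ell$, there are an Ising model $p$ of width at most $\gamma$ and a law $\mu$, both on $n$ spins with $\ell\le n\le\mathrm{poly}(\ell)$, such that:*

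1. *in $p$, the coupling $\theta_{12}$ is $3\varepsilon$ if $\varphi$ is satisfiable and $0$ otherwise;*
2. *the marginals of $p$ and $\mu$ on any $r$ or fewer spins are within $O(2^{-\ell})$;*
3. *given $\varphi$, one can sample $\mu$ to within $O(2^{-\ell})$ in polynomial time;*
4. *both laws are $(e^{-2\gamma}/3)$-flippable.*

The construction has three parts. We first find a weight on the neighbors of two spins that cancels the coupling between them in all low-order marginals. We then build a spin system that applies this weight exactly when $\varphi$ is satisfiable, while no small set of spins shows whether it does. Finally we reduce the width of that system to $\gamma$.

Throughout the section,

$$
t=12r,\qquad m=4t+1,\qquad \alpha=\frac{\gamma z_*}{8m},\qquad \rho=\tanh\alpha,\qquad\tau=\tanh 3\varepsilon .
$$

These are constants, and $m\le z_*R/44$. The sampler computes real numbers to polynomially many bits, which adds only $O(2^{-\ell})$ to its error.

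### 4.1 Cancelling an Edge

A *noisy copy* of $u\in\{\pm1\}^m$ is a random $U\in\{\pm1\}^m$ with independent coordinates and $\mathbb E U_j=\rho u_j$.

**Lemma 1.** *There is a function $g:\{\pm1\}^m\to\mathbb R$ with $\tau\|g\|_\infty^2\le1/2$ and the following property. If $U$ is a noisy copy of $(x,\dots,x)$, where $x=\pm1$, then $\mathbb E[g(U)\mid U_A]=x$ whenever $|A|\le t$. Here $U_A$ denotes the coordinates in $A$.*

*Proof.* Let $\mathcal Tf(u)$ be the mean of $f$ at a noisy copy of $u$. This operator is the $m$-fold tensor power of a $2\times2$ matrix whose inverse has absolute row sums $1/\rho$. Hence $\|\mathcal T^{-1}f\|_\infty\le\rho^{-m}\|f\|_\infty$.

Let $\mathrm{Maj}$ be the majority function. For $x=\pm1$, set $f=x-\mathcal T\mathrm{Maj}$ on the Hamming ball of radius $t$ around $(x,\dots,x)$. Set $f=0$ outside these two disjoint balls, and define

$$
g=\mathrm{Maj}+\mathcal T^{-1}f .
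$$

Then $\mathcal Tg=x$ on the ball around $(x,\dots,x)$. Apply the noise operator on the coordinates in $A$ to the function $\mathbb E[g(U)\mid U_A=\cdot\,]$. The result at $u_A$ is $\mathcal Tg(u_A,x,\dots,x)=x$. That operator is invertible and fixes constants, so the conditional expectation equals $x$.

To bound $g$, note that $m\le z_*R/44$ implies at least one of the following cases.

*Case $m\le z_*\gamma/22$.* Then $\alpha\ge2.75$, so $\rho\ge0.99$ and each coordinate flips with probability at most $1/200$. Changing the majority of a point in either ball takes at least $t+1$ flips. Therefore

$$
\|\mathcal T^{-1}f\|_\infty\le2\,(2/0.99)^{4t+1}\,200^{-t-1}\le1,
$$

and $\tau\|g\|_\infty^2\le12\varepsilon\le1/2$.

*Case $m\le z_*L/(22\log(e+L/\gamma))$.* Then $1/\rho\le1+1/\alpha\le1+L/\gamma$, so $\rho^{-2m}\le\varepsilon^{-1/11}$. Since $|f|\le2$, we have $\|g\|_\infty\le3\rho^{-m}$. Thus $\tau\|g\|_\infty^2\le27\varepsilon^{10/11}\le1/2$. ∎

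Define the weight $\omega(U,U')=1-\tau g(U)g(U')$, which lies in $[1/2,3/2]$. Consider two laws on $(x,x',U,U')\in\{\pm1\}^{2+2m}$:

$$
P_0\propto\exp\Big(\alpha x\sum_jU_j+\alpha x'\sum_jU_j'\Big),\qquad
P_1\propto P_0\cdot\omega(U,U')\,e^{3\varepsilon xx'} .
$$

Under $P_0$, given $x$ and $x'$, the vectors $U$ and $U'$ are independent noisy copies of $(x,\dots,x)$ and $(x',\dots,x')$. For $|A|,|A'|\le t$, Lemma 1 gives

$$
\mathbb E_{P_0}[\omega\mid x,x',U_A,U'_{A'}]=1-\tau xx'=\frac{e^{-3\varepsilon xx'}}{\cosh3\varepsilon}.
$$

The weight cancels the coupling, and so

$$
(x,x',U_A,U'_{A'})\text{ has the same law under }P_0\text{ and }P_1 .\tag{2}
$$

### 4.2 Encoding a Formula

We now realize $\omega$ as a number of solutions. Let $W(U,U')$ be an integer within 1 of $2^\ell\omega(U,U')$. A *secret* $\xi$ is a bit string consisting of a flag, an assignment to $\varphi$, and an integer in $[0,2^{\ell+1})$. We *accept* $(U,U',\xi)$ in two cases:

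- $\xi$ is the zero string;
- the flag is 1, the assignment satisfies $\varphi$, and the integer is less than $W(U,U')$.

If $\varphi$ has $\#\varphi$ satisfying assignments, the number of accepted secrets is

$$
1+\#\varphi\cdot W(U,U').\tag{3}
$$

**Lemma 2.** *In polynomial time one can construct a signed multigraph on a vertex set $V\ni0$, with energy $\mathcal E(\sigma)=\sum_{\text{edges }vv'}\pm\sigma_v\sigma_{v'}$, that has the following properties.*

1. *Each maximizer $\sigma\in\{\pm1\}^V$ encodes an accepted triple $(U,U',\xi)$, and $-\sigma$ encodes the same triple. There are distinct output vertices $o_j,o_j'$ with $U_j=\sigma_0\sigma_{o_j}$ and $U_j'=\sigma_0\sigma_{o'_j}$.*
2. *All accepted triples have the same positive number of encodings, and a uniform encoding can be sampled efficiently.*
3. *For every set of at most $t/4$ vertices, there are sets $A,A'$ of size at most $t$ such that the joint law of those spins in a uniform encoding depends on the triple only through $(U_A,U'_{A'})$.*

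The proof is in Appendix A.2. It uses the randomized branching programs of Kilian (1988), as in zero-knowledge proofs (Kilian et al., 1997). Broadbent and Grilo (2020) used a related form of local simulation to prove hardness of the quantum marginal problem.

Add two spins $x_1,x_2$. For $J\ge|V|+\ell$ and $\vartheta\in\{0,3\varepsilon\}$, define the *logical model*

$$
\Lambda_\vartheta(\sigma,x_1,x_2)\propto\exp\Big(J\mathcal E(\sigma)+\alpha x_1\sum_j\sigma_{o_j}+\alpha x_2\sum_j\sigma_{o_j'}+\vartheta x_1x_2\Big).
$$

Call a maximizer *trivial* if it encodes $\xi=0$. Let $\tilde\Lambda$ be $\Lambda_0$ conditioned on $\sigma$ being a trivial maximizer. Let $\vartheta(\varphi)$ be $3\varepsilon$ if $\varphi$ is satisfiable and $0$ otherwise.

**Lemma 3.** *The law $\tilde\Lambda$ can be sampled efficiently. The joint laws of $x_1$, $x_2$ and any $3r$ or fewer spins of $\sigma$ under $\tilde\Lambda$ and under $\Lambda_{\vartheta(\varphi)}$ are within $O(2^{-\ell})$.*

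*Proof.* Put $x=\sigma_0x_1$ and $x'=\sigma_0x_2$. Under $\tilde\Lambda$, the vector $(x,x',U,U')$ has law $P_0$. Given this vector, $\sigma$ is a uniform encoding of $(U,U',0)$. This gives the sampler.

The energy is an integer, so non-maximizers have mass $O(2^{|V|}e^{-J})=O(2^{-\ell})$ under $\Lambda_\vartheta$. We may therefore condition on $\sigma$ being a maximizer. If $\varphi$ is unsatisfiable, the result is $\tilde\Lambda$ itself.

If $\varphi$ is satisfiable, the count (3) equals $\#\varphi\cdot2^\ell\omega\cdot(1+O(2^{-\ell}))$. Hence the law of $(x,x',U,U')$ is within $O(2^{-\ell})$ of $P_1$. Given this vector and $\xi$, the configuration $\sigma$ is again a uniform encoding.

Since $3r=t/4$, Lemma 2 shows that in both models the chosen spins are generated by one rule from $(x,x',U_A,U'_{A'})$. The same holds jointly with $x_1$ and $x_2$, because $\sigma_0$ is a uniform sign independent of $x$, $x'$ and the products $\sigma_0\sigma_v$ (Appendix A.2). Equation (2) completes the proof. ∎

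### 4.3 Reducing the Width

The logical model has very large width. We replace each logical spin by a subsystem with two phases, following Sly (2010). Mean-field versions of such gadgets appear in Galanis et al. (2024), and Risteski and Vuong (2026) use phase gadgets to prove hardness of learning to sample. Aggregation magnifies errors by powers of $N$, so we need a gadget whose error is exponentially small.

For a large odd integer $\lambda$, a *ring* has $\lambda^2$ blocks in a cycle, each with $M=\lambda^4$ spins. If $z_b$ is the average spin in block $b$, the ring has law proportional to

$$
\exp\sum_b\Big(\frac{\beta M}2z_b^2+\lambda z_bz_{b+1}\Big).
$$

Its width is at most $\beta+2\lambda/M$. Every $\lambda$-th block is a *port*. The *positive ring* is the ring conditioned on all $z_b>0$. Let $q$ be the law of one block average in the positive ring.

The *ideal ring* is generated in three steps:

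1. Draw the port averages independently from $q$.
2. Draw the spins from the positive ring conditioned on these averages.
3. Multiply all spins by an independent uniform sign, called the *phase*.

**Lemma 4.** *For large $\lambda$, the law $q$ has mean at least $z_*/2$, and the ring is within $e^{-c\lambda}$ of the ideal ring. Here $c>0$ depends only on $\beta$.*

The proof is in Appendix A.3.

Given the port averages, the stretches between consecutive ports are independent, and each depends only on the ports at its two ends. The block averages along a stretch form a Markov chain with at most $M$ states. Given its average, each block is uniformly arranged. Dynamic programming therefore computes $q$ and performs step 2 in polynomial time.

### 4.4 Assembling the Model

*Proof of Proposition 3.* Take one ring for each $v\in V$, together with the spins $x_1,x_2$. Add the following terms to the exponent, using each port at most once:

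- for each signed edge $vv'$, a link $\pm\kappa zz'$ between port averages $z,z'$ of its two rings, where $\kappa=8(|V|+\ell)/z_*^2$;
- for each $j$, a link $a\,x_1z$ to a port of ring $o_j$, and a link $a\,x_2z$ to a port of ring $o_j'$;
- the term $\vartheta x_1x_2$.

Call the sum of these terms $H$, and call the resulting model $p^{(\vartheta)}$. For independent $\zeta,\zeta'\sim q$, define $J$ and choose $a>0$ by

$$
J=\frac12\log\frac{\mathbb Ee^{\kappa\zeta\zeta'}}{\mathbb Ee^{-\kappa\zeta\zeta'}},\qquad
\alpha=\frac12\log\frac{\mathbb Ee^{a\zeta}}{\mathbb Ee^{-a\zeta}}.\tag{4}
$$

Both denominators are at most 1. Jensen's inequality and Lemma 4 give $J\ge\kappa z_*^2/8=|V|+\ell$. The second expression vanishes at $a=0$, is continuous and increasing, and is at least $az_*/4$. So a solution $a\le4\alpha/z_*=\gamma/(2m)$ exists and can be found by bisection.

It follows that $|H|\le\Omega:=\kappa\cdot\#\text{edges}+2\gamma$, which does not depend on $\lambda$. Take $\lambda$ to be an odd integer of size $C(\Omega+|V|+\ell)$, with $C$ a large constant. Then there are enough ports, and $\ell\le n\le\mathrm{poly}(\ell)$. Ring spins have width at most $\beta+(2\lambda+\kappa+a)/M\le\gamma$. The spins $x_1,x_2$ have width at most $ma+3\varepsilon\le\gamma$.

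Let $\mathcal A$ be the event that the blocks of each ring share a sign and that these signs form a trivial maximizer. Define

$$
p=p^{(\vartheta(\varphi))},\qquad \mu=p^{(0)}(\,\cdot\mid\mathcal A).
$$

Part 1 holds by construction.

*Passing to ideal rings.* Start with independent rings and uniform $x_1,x_2$. The laws $p$ and $\mu$ arise by reweighting this product by $e^H$ and $e^H1_{\mathcal A}$, with the respective values of $\vartheta$. Replacing every ring by an ideal ring changes the product by at most $|V|e^{-c\lambda}$. Each weight is at most $e^\Omega$ and has ideal mean at least $2^{-|V|}e^{-\Omega}$. Hence $p$ and $\mu$ change by

$$
O\big(|V|\,2^{|V|}e^{2\Omega-c\lambda}\big)=O(2^{-\ell}).
$$

*Parts 2 and 3.* With ideal rings, let $\sigma$ be the vector of phases and integrate out the ports. By (4), an edge link contributes a constant times $e^{\pm J\sigma_v\sigma_{v'}}$. An output link contributes a constant times $e^{\alpha x_1\sigma_{o_j}}$ or $e^{\alpha x_2\sigma_{o'_j}}$. Thus $(\sigma,x_1,x_2)$ has law exactly $\Lambda_{\vartheta(\varphi)}$ in the ideal version of $p$, and exactly $\tilde\Lambda$ in the ideal version of $\mu$.

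Given $(\sigma,x_1,x_2)$, both versions generate the ring spins by the same efficient procedure. The ports of different links are drawn independently, from laws that depend only on the logical spins at the ends of each link. Unused ports are drawn from $q$, and the rings are then filled in. With Lemma 3, this proves part 3.

A ring spin is generated from its own phase and at most two ports, and each port belongs to at most one link. So the conditional joint law of any $r$ spins depends only on $x_1$, $x_2$ and at most $3r$ phases. Lemma 3 gives part 2.

*Part 4.* The claim for $p$ follows from its width. Under $\mu$, a flip leaves $\mathcal A$ only if the spin's block has sum $\pm1$ and the spin has the majority sign. Spins within a block are exchangeable, so this has probability at most $(M+1)/(2M)\le2/3$. Every other flip changes $\mu$ by a factor of at most $e^{2\gamma}$. ∎

## 5 Theoretical Analysis

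**Learning without dependence on $N$.** Second moments always suffice statistically. For the efficient case we restrict the likelihood to rapidly mixing models, as in Domke (2015).

**Theorem 1.** *For every $\gamma$ and $N$, the likelihood version of Algorithm 1 learns from $K=O(\varepsilon^{-4}n^2\log n)$ observations, with a constant depending only on $\gamma$ and $c_0$. If $\gamma\le1$, it is efficient and also polynomial in $1/\varepsilon$. In particular, $b^*(\gamma,\varepsilon)=0$ for $\gamma\le1$.*

*Proof.* The second derivative of $F$ in a direction $h$ is the variance of $\sum_{i<j} h_{ij}x_ix_j+\sum_i h_ix_i$ under $p_\theta$. Condition on all spins except $x_i,x_j$. Each of their four values has probability at least $e^{-4\gamma}/4$, so this variance is at least $e^{-4\gamma}h_{ij}^2$. Since $\nabla F(\theta^*)=0$,

$$
F(\theta)-F(\theta^*)\ge\tfrac12e^{-4\gamma}(\theta_{ij}-\theta^*_{ij})^2 .
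$$

The feasible set has $\ell_1$-diameter at most $2n\gamma$. By (1), gradient accuracy $\eta=\varepsilon^2e^{-4\gamma}/(8n(\gamma+1))$ suffices.

The gradient is the difference between the first two moments of $p_\theta$ and those of $p_{\theta^*}$. Proposition 1 estimates the latter to within $\eta/2$. The former can be computed by enumeration.

For $\gamma\le1$ we use Glauber dynamics instead of enumeration. Flipping spin $j$ changes the conditional law of spin $i$ by at most $\tanh|\theta_{ij}|$. Since $\tanh u\le u-u^3/5$ on $[0,1]$, the power mean inequality gives

$$
\sum_{i\ne j}\tanh|\theta_{ij}|\le1-\frac1{5n^2}.
$$

Path coupling (Bubley and Dyer, 1997) then contracts expected Hamming distance by a factor $1-1/(5n^3)$ per step. So the moments of $p_\theta$ can be estimated to within $\eta/2$ at all iterates, in polynomial time and with total failure probability at most $0.1$. ∎

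**Efficient learning at any width.** Higher cumulants restore efficiency at the cost of a power of $N$.

**Theorem 2.** *Let $\gamma\ge1$. The screening version of Algorithm 1 with $d=\lceil14R\rceil$ is efficient and uses moments of order at most $16R$. It learns from $K=O(N^{30R}\log n)$ observations. Hence $b^*(\gamma,\varepsilon)\le30R$.*

*Proof.* Let $w^*$ collect the true field and couplings at spin $i$. Given the other spins, $x_i$ has law proportional to $e^{\langle w^*,X\rangle}$, and $X$ is odd in $x_i$. Thus $\nabla G_i(w^*)=0$.

On the feasible set, the second derivative in a direction $h$ is at least $e^{-\gamma}\mathbb E\langle h,X\rangle^2$. Conditioning on all spins except $x_j$ shows that this is at least $e^{-3\gamma}h_j^2$ for each coupling coordinate $j$. By (1), gradient accuracy $\eta=\varepsilon^2e^{-3\gamma}/(8\gamma)$ suffices.

Truncation changes each gradient coordinate by at most $e^\gamma(e\gamma/d)^d$. With $u=L/\gamma$ we have

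$$
R/\gamma=1+\frac{u}{\log(e+u)}\ge\tfrac12\sqrt{e+u}.
$$

Therefore $d\log(d/(e\gamma))\ge7R\log(e+u)\ge7(\gamma+L)$, and the truncation error is at most $\eta/2$.

Each truncated coordinate is a linear combination of moments of order at most $d+1\le16R$. Its coefficients have total absolute value at most $e^\gamma$. Apply Proposition 1 with accuracy $e^{-\gamma}\eta/2$, and note that $2d\le30R$. ∎

**Matching lower bounds.** We now show that both the order of the moments and the power of $N$ in Theorem 2 are necessary, up to constants.

**Theorem 3.** *Let $\gamma>1$ and $\varepsilon\le1/100$, and put $r=\lfloor z_*R/2200\rfloor$. Unless NP = RP, the following hold.*

1. *For no constant $A$ can a polynomial-time algorithm learn all models of width $\gamma$ to accuracy $\varepsilon$ from their moments of order at most $r$, given to within $n^{-A}$.*
2. *Even with noiseless aggregates,*
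$$
b^*(\gamma,\varepsilon)\ \ge\ \frac{r-1}2\ \ge\ \frac{z_*R}{4400}-1 .
$$

*Proof.* Both claims are trivial if $r=0$. Otherwise, given $\varphi$, take $p$ and $\mu$ from Proposition 3. An estimate of $\theta_{12}$ to within $\varepsilon$ decides satisfiability. It suffices to simulate the learner's input, because NP ⊆ BPP implies NP = RP (Ko, 1982).

For part 1, draw polynomially many samples from the sampler for $\mu$. With probability $1-o(1)$, their empirical moments of order at most $r$ are within $n^{-A}$ of those of $p$.

For part 2, suppose an efficient learner uses $K=O(n^AN^b)$ observations with $b<(r-1)/2$. Set $N=n^B$ for a constant integer $B$ with

$$
B\Big(\frac{r-1}2-b\Big)>A+r+1.
$$

Give the learner $K$ sums of $N$ draws from the sampler. This takes polynomial time. By Propositions 2 and 3, the input is within

$$
O\Big(Kn^{r+1}\big(N2^{-\ell}+N^{-(r-1)/2}\big)\Big)=o(1)
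$$

of $K$ true aggregates from $p$. The learner therefore decides satisfiability with probability $2/3-o(1)$. ∎

The reduction computes every parameter other than $\theta_{12}$. The lower bounds thus hold even when only one coupling is unknown.

**Corollary 1.** *Assume NP ≠ RP. Models of width $\gamma$ can be learned from aggregates with time and observations polynomial in $n$, $N$ and $1/\varepsilon$ if and only if $\gamma\le1$.*

*Proof.* Theorem 1 covers $\gamma\le1$. For $\gamma>1$, such a learner would keep $b^*(\gamma,\varepsilon)$ bounded as $\varepsilon\to0$. Since $R\to\infty$, this contradicts Theorem 3. ∎

**The cost of aggregation.** We can now answer the opening questions. Totals always determine the couplings, from a number of populations that does not depend on their size. For efficient learners at fixed small accuracy, the required power of $N$ grows linearly with $\gamma$. At any fixed $\gamma>1$, it is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

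We have not optimized the constants. The lower bound is a worst-case statement for populations polynomially larger than the dimension. Our hard models have bounded width but unbounded degree, and we leave the bounded-degree case open.

## A Deferred Proofs

### A.1 Proof of Proposition 2

Recode spins as bits. We work with signed measures on $\mathbb Z^n$, where products are convolutions and $\|\cdot\|$ is the $\ell_1$ norm. This norm is submultiplicative. Let $1$ be the unit mass at the origin. Let $\Delta_i$ be the unit mass at the $i$-th basis vector minus $1$, and put $\Delta_S=\prod_{i\in S}\Delta_i$.

*Smoothing.* The measure $x\mapsto\min\{\mu(x),\mu(x^{\oplus i})\}$ is invariant under flipping bit $i$ and has mass at least $\delta$. So a draw from $\mu$ can be generated in such a way that, with probability $\delta$, bit $i$ is fair and independent of the other bits.

Among $k$ draws, the number $B$ of this kind is $\mathrm{Binomial}(k,\delta)$. The first difference of the $\mathrm{Binomial}(B,1/2)$ law has norm twice its largest atom, which is at most $2/\sqrt{B+1}$. Since $\mathbb E(B+1)^{-1}\le1/((k+1)\delta)$,

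$$
\|\Delta_i\mu^k\|\le\frac2{\sqrt{(k+1)\delta}}.\tag{5}
$$

The same bound holds for $\mu'$.

*Expansion.* The unit mass at $x\in\{0,1\}^n$ is $\prod_i(1+x_i\Delta_i)$. Expand this product, and group the sets of size greater than $r$ by their $r+1$ smallest elements. This gives

$$
\sum_{|S|\le r}x_S\Delta_S+\sum_{|S|=r+1}x_S\Delta_S\prod_{i>\max S}(1+x_i\Delta_i).
$$

The last product is itself a unit mass. Taking expectations under $\mu$ and $\mu'$ yields

$$
\mu-\mu'=\sum_{|S|\le r}c_S\Delta_S+\sum_{|S|=r+1}\Delta_S\nu_S,\qquad|c_S|\le\eta,\quad\|\nu_S\|\le2 .
$$

*Replacement.* Write

$$
\mu^N-(\mu')^N=\sum_{j=0}^{N-1}(\mu-\mu')\,\mu^j(\mu')^{N-1-j}.
$$

In each summand, one of the two powers is at least $(N-1)/2$. Extract from it $r+1$ groups of $k=\lfloor(N-1)/(2r+2)\rfloor$ factors, and note that $k+1\ge N/(2r+2)$. When $|S|=r+1$, pair each $\Delta_i$ in $\Delta_S$ with one group and apply (5). Each summand then has norm

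$$
O\big(n^r\eta+n^{r+1}N^{-(r+1)/2}\big).
$$

Summing over $j$ proves the claim. ∎

### A.2 Proof of Lemma 2

*Sharing the secret.* Write $\xi$ as the bitwise XOR of $t+1$ strings, called shares. Let $I$ list the bits of $U$, $U'$ and the shares. Because $m$ and $t$ are constants, acceptance is a Boolean formula in $I$ of polynomial size.

We use Barrington's theorem (1989), after balancing the formula, in the following form. From a Boolean formula one can construct in polynomial time maps $\pi_1,\dots,\pi_Q$, each sending one input bit to an element of the symmetric group $S_5$, such that $\pi_1\cdots\pi_Q$ is the identity exactly on accepted inputs.

*A grid of constraints.* Take the grid $\{0,\dots,Q\}\times\{0,\dots,t+1\}$, with edges directed right and up. The variables are the bits of $I$ and a label in $S_5$ on each edge. We impose three kinds of constraint:

- the two directed paths across each unit square have the same product;
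- the $i$-th bottom edge has label $\pi_i$;
- every other boundary edge has the identity label.

The square constraints hold exactly when the labels have the form $h(v)^{-1}h(v')$ for a function $h$ from grid vertices to $S_5$. This function is unique once $h(0,0)$ is the identity. The boundary constraints say that $h(i,0)=\pi_1\cdots\pi_i$, and that $h$ is the identity on the other three sides.

These conditions are compatible at $(Q,0)$ exactly when $I$ is accepted. The interior values of $h$ are then free. So all accepted triples have equally many solutions. A uniform solution is obtained by drawing uniform shares of $\xi$ and independent uniform interior values.

*Locality.* Fix an accepted $I$ and a set of at most $t$ edges. The connected components of this edge set have independent labels. If a component has no bottom vertex, its law does not depend on $I$.

Suppose a component contains a bottom vertex $(i_0,0)$. Multiply $h$ on this component from the left by $h(i_0,0)^{-1}$. The labels are unchanged, and the interior values remain independent and uniform. The component is too small to reach the top side. Each of its boundary vertices $(i,j)$ therefore has the new value $h(i_0,0)^{-1}h(i,0)$.

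This value is determined by the maps $\pi$ in the columns between $i_0$ and $i$. The component has a horizontal edge in each of these columns. Thus each chosen edge accounts for at most one bit of $I$.

It follows that the joint law of any $t$ variables, given $I$, depends on a fixed set of at most $t$ bits of $I$. Given the triple, any $t$ share bits are independent and uniform. The law therefore depends on the triple only through at most $t$ fixed bits of $(U,U')$.

*A pairwise energy.* Introduce a 0/1 indicator for each value of each variable, and for each satisfying local assignment of each constraint. Require the indicators of each variable to sum to one. For each constraint, each variable in it and each value, require the indicator of that value to equal the sum of the indicators of the local assignments that use it.

The 0/1 solutions of these linear equations correspond bijectively to solutions of the grid system. Each indicator is a function of at most four grid-system variables.

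Add a vertex $0$, and write indicator $v$ as $(1+\sigma_0\sigma_v)/2$. After multiplication by $2\sigma_0$, each equation says that a homogeneous integer linear form in $\sigma$ vanishes. Up to an additive constant, minus the sum of the squares of these forms is the energy $\mathcal E$ of a signed multigraph of polynomial size.

The system has a solution because $\xi=0$ is accepted. So the maximizers of $\mathcal E$ are exactly its solutions, each with both choices of $\sigma_0$. In a uniform encoding, $\sigma_0$ is therefore a uniform sign independent of the indicators.

Take $o_j$ and $o_j'$ to be the indicators of $U_j=1$ and $U'_j=1$. Parts 1 and 2 follow. Any $t/4$ spins, together with $\sigma_0$, are functions of $\sigma_0$ and at most $t$ grid-system variables. The locality statement gives part 3, also jointly with $\sigma_0$. ∎

### A.3 Proof of Lemma 4

The constant $c>0$ may decrease from line to line.

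*Concentration.* On the positive block averages, let $f$ be the probability vector proportional to $\binom M{M(1+z)/2}e^{\beta Mz^2/2}$. Up to a factor polynomial in $M$, this weight is $e^{M\Psi(z)}$, where $\Psi'(z)=\beta z-\operatorname{artanh}z$.

On $[0,1]$, the function $\Psi$ has its unique maximum at $z_*$, and $\Psi''(z_*)<0$. Hence $\Psi(z)\le\Psi(z_*)-c(z-z_*)^2$. Since $M=\lambda^4$,

$$
f\big(|z-z_*|>1/\lambda\big)\le e^{-c\lambda^2}.\tag{6}
$$

This bound survives reweighting by any factor in $[1,e^{2\lambda}]$. Given the other blocks, the law of $|z_b|$ is such a reweighting of $f$, both in the ring and in the positive ring. In particular, $q$ has mean at least $z_*/2$.

*A common sign.* Except with probability $e^{-c\lambda^2}$, every $|z_b|$ is at least $z_*/2$. Given such absolute values, each disagreement between adjacent signs multiplies the weight by at most $e^{-\lambda z_*^2/2}$. The signs are therefore non-constant with probability at most

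$$
\big(1+e^{-\lambda z_*^2/2}\big)^{\lambda^2}-1\le e^{-c\lambda}.
$$

By symmetry, the ring is within $e^{-c\lambda}$ of a uniform sign times the positive ring.

*Independence of the ports.* The block averages of the positive ring have law proportional to $\prod_b\tilde f(z_b)k(z_b,z_{b+1})$. Here $\tilde f\propto f\,e^{2\lambda z_*z}$ is a probability vector, and

$$
k(z,z')=e^{\lambda(z-z_*)(z'-z_*)}.
$$

If $|z'-z_*|\le1/\lambda$, then $k(z,z')\in[1/e,e]$ for all $z$. In every case $k\le e^\lambda$. Applying (6) to $\tilde f$ gives

$$
\frac18\le\sum_{z'}k(z,z')\tilde f(z')k(z',z'')\le8\qquad\text{for all }z,z''.\tag{7}
$$

Let $\psi>0$ be the right Perron eigenvector of the matrix $k(z,z')\tilde f(z')$, with eigenvalue $\chi$. Then

$$
P(z,z')=\frac{k(z,z')\tilde f(z')\psi(z')}{\chi\,\psi(z)}
$$

is a stochastic matrix, and the block averages have law proportional to $\prod_bP(z_b,z_{b+1})$.

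By (7), every row of $P^2$ is entrywise within a factor 64 of the probability vector proportional to $\tilde f\psi$. The same holds for the stationary law $\bar q$, which is an average of these rows. Thus $\bar q/C\le P^2(z,\cdot)\le C\bar q$ with $C=64^2$.

The lower bound implies $\|P^j(z,\cdot)-\bar q\|_1\le2(1-1/C)^{\lfloor j/2\rfloor}$. Applying two more steps and the upper bound gives

$$
|P^\lambda(z,z')-\bar q(z')|\le e^{-c\lambda}\,\bar q(z').
$$

The law of the $\lambda$ port averages is proportional to the cyclic product of $P^\lambda$. It is therefore within $e^{-c\lambda}$ of $\bar q^{\otimes\lambda}$. Its marginal $q$ is then within $e^{-c\lambda}$ of $\bar q$, so the port averages are also within $e^{-c\lambda}$ of $q^{\otimes\lambda}$. Filling in the spins from the same conditional law cannot increase this distance. ∎
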